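\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ldf}{{\underline{F}}}
\newcommand{\udf}{{\overline{F}}}
\newcommand{\lex}{{\underline{\mathbb{E}}}}
\newcommand{\uex}{{\overline{\mathbb{E}}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Extremizing distributions of p-boxes]{Extremizing distributions of continuous p-boxes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lower expectation of a function over a p-box is its smallest expectation among the distributions lying between two given ones. Utkin and Destercke described a distribution reaching this value when the function has alternating local maxima and minima. We prove their result by cutting off the peaks of the function and comparing quantiles. The proof uses no linear programming, no random set representation and no derivatives, and it treats their four cases at once. The original statement needs a proviso, namely that the jumps it prescribes are non-negative. We prove it whenever the proviso holds, show by an example that the proviso can fail, and give corrected levels for which the same description is always valid.
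\end{abstract}
\maketitle

\section{Introduction}

When a cumulative distribution is only known to lie between two bounds, the resulting model is called a p-box~\cite{Ferson}, or a distribution band in robust Bayesian analysis~\cite{Basu}. The expectation of a function $h$ is then also known only up to bounds, and one would like to know which distributions reach them. For monotone $h$, they are the two bounds of the p-box. The main result of Utkin and Destercke~\cite[Proposition~5]{UD} deals with a function having any number of alternating local extrema. The minimizing distribution is flat around each local maximum, at a level given by an equation in one unknown. It jumps at the local minima, and elsewhere it follows one of the bounds.

Two proofs are offered in~\cite{UD}. The first assumes differentiability, solves a primal and a dual linear program between consecutive minima in four configurations, and then glues the pieces together. The second quotes the representation of a p-box as a random interval, and follows the minimum of $h$ on this interval through four kinds of transition. Later work expresses lower expectations as Choquet integrals~\cite{TD}, and describes the extreme points of p-boxes on finite spaces~\cite{MD,Skulj} and on the real line~\cite{YZ}. Starting from these results, one would still have to find the levels for the given $h$. We know of no later proof of the proposition itself.

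The proof given here consists of a three-line lemma, applied to the function obtained by cutting off the peaks of $h$. Both ingredients have precedents. The lemma is a local form of the classical quantile argument for stochastic dominance, and the truncated function is implicit in the dual solution of~\cite{UD}. The simplification comes from using them together on the whole line, so that no local problem has to be solved and no objective value has to be computed.

It also turns out that the proposition is not true exactly as printed, since its formula need not define a non-decreasing function. Our repair uses two more known ideas. One is the monotonicity of the smallest minimizer~\cite{Topkis}; this selection is used for p-boxes on finite spaces in~\cite[Appendix~C.2]{VOI}. The other is to push a distribution up or down according to the slope of $h$, as is done on finite spaces in~\cite[Lemma~4]{Skulj}. No result of these papers is assumed below.

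Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:ordered} proves the result of Utkin and Destercke in all cases where their formula defines a distribution. Section~\ref{sec:general} contains the counterexample and the general case.

\section{Problem statement}\label{sec:problem}

Let $\ldf\le\udf$ be two (right-continuous) cumulative distributions on $\mathbb{R}$, and let $\Phi$ be the set of cumulative distributions $G$ such that $\ldf\le G\le\udf$. Let $h$ be a continuous function whose expectation exists, possibly as an infinite value, for each $G\in\Phi$. A member of $\Phi$ is \emph{extremizing} if it reaches
\[
\lex(h)=\inf_{G\in\Phi}\int h\dd G .
\]
Upper expectations need no separate treatment, because $\uex(h)=-\lex(-h)$. As in~\cite{UD}, the inverses of the bounds are
\[
\udf^{-1}(\gamma)=\inf\{x:\udf(x)\ge\gamma\},\qquad
\ldf^{-1}(\gamma)=\inf\{x:\ldf(x)>\gamma\}.
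\]

We are given a finite or infinite sequence $b_0<a_1<b_1<a_2<\cdots$ such that $h$ is non-decreasing on $[b_{i-1},a_i]$ and non-increasing on $[a_i,b_i]$. The intervals $[b_{i-1},b_i)$ are called \emph{hills}. Their union $S$ is the range of the variable: it has probability one under both bounds. The first and last $b_i$ may be infinite, and values at infinity are understood as limits. If $h$ starts by decreasing from $-\infty$, or ends by increasing towards $+\infty$, we count this \emph{tail} as a hill with $a_1=b_0=-\infty$, or with $a_n=b_n=+\infty$.

\subsection{Candidate distributions}

Choose a \emph{level} $\alpha_i\in[\ldf(a_i),\udf(a_i)]$ for each hill, and put
\begin{equation}\label{eq:F}
F(x)=\begin{cases}
\min(\udf(x),\alpha_i), & b_{i-1}\le x<a_i,\\
\max(\ldf(x),\alpha_i), & a_i\le x<b_i .
\end{cases}
\end{equation}
Outside $S$, let $F$ be the common value ($0$ or $1$) of the two bounds. Define the points $a_i'\le a_i\le a_i''$ by
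\[
a_i'=\max\bigl(\udf^{-1}(\alpha_i),b_{i-1}\bigr),\qquad
a_i''=\min\bigl(\ldf^{-1}(\alpha_i),b_i\bigr),
\]
except on a tail, where we set $a_i'=a_i''=a_i$. Then~\eqref{eq:F} takes the form used in~\cite{UD}:
\begin{equation}\label{eq:shape}
F(x)=\begin{cases}
\udf(x), & b_{i-1}\le x<a_i',\\
\alpha_i, & a_i'\le x<a_i'',\\
\ldf(x), & a_i''\le x<b_i .
\end{cases}
\end{equation}

By~\eqref{eq:F}, $F$ lies between the bounds, is right-continuous, and is non-decreasing on each hill. At a point $b_i$ separating two hills, its jump is
\begin{equation}\label{eq:jump}
\min\bigl(\udf(b_i),\alpha_{i+1}\bigr)-\max\bigl(\ldf(b_i-),\alpha_i\bigr),
\end{equation}
where the left limit $\ldf(b_i-)$ is just $\ldf(b_i)$ for a continuous p-box. We always have $\ldf(b_i)\le\alpha_{i+1}$ and $\alpha_i\le\udf(b_i)$, so the jump is non-negative exactly when $\alpha_i\le\alpha_{i+1}$. Hence \emph{$F\in\Phi$ if and only if the levels are ordered}, that is, $\alpha_1\le\alpha_2\le\cdots$.

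\subsection{Quantile view}

For $G\in\Phi$ and $0<\gamma<1$, let $Q_G(\gamma)=\inf\{x:G(x)\ge\gamma\}$, which is a point of $S$. We use two elementary facts: $Q_G(\gamma)\le x$ if and only if $\gamma\le G(x)$, and consequently $Q_G(\gamma)$ has distribution $G$ when $\gamma$ is uniform on $(0,1)$.

\section{The case of ordered levels}\label{sec:ordered}

We begin with the lemma on which both propositions of the paper rest.

\begin{lemma}\label{lem}
Let $F,G\in\Phi$. Let $g$ be continuous on $S$, non-decreasing on every interval on which $F>G$, and non-increasing on every interval on which $F<G$. Then $g(Q_F(\gamma))\le g(Q_G(\gamma))$ for all $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
Put $x=Q_F(\gamma)$ and $y=Q_G(\gamma)$. If $x<y$, then $F\ge\gamma>G$ on $[x,y)$, so $g$ is non-decreasing on $[x,y]$. If $y<x$, then $F<\gamma\le G$ on $[y,x)$, so $g$ is non-increasing on $[y,x]$. In either case $g(x)\le g(y)$.
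\end{proof}

The next statement is~\cite[Proposition~5]{UD}, with its proviso made explicit.

\begin{proposition}\label{prop:main}
Suppose that each level $\alpha_i\in[\ldf(a_i),\udf(a_i)]$ is a root of the equation
\begin{equation}\label{eq:root}
h(a_i')=h(a_i'').
\end{equation}
Then the function $F$ given by~\eqref{eq:shape}, with jumps~\eqref{eq:jump}, is extremizing whenever it is a cumulative distribution, that is, whenever the levels are ordered.
\end{proposition}

\begin{proof}[\textbf{Proof using quantiles}]
Let $g$ be equal to the constant~\eqref{eq:root} on each interval $(a_i',a_i'')$, and to $h$ elsewhere.\footnote{The constant is finite: outside tails, where the interval is empty, $a_i'=-\infty$ requires $\alpha_i=0$ and $a_i''=+\infty$ requires $\alpha_i=1$, so at least one endpoint is finite.} Then $g$ is continuous and $g\le h$. Since $F$ is constant on each of these intervals, $g=h$ almost surely under $F$.

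Take any $G\in\Phi$. The function $g$ can increase only on the pieces $[b_{i-1},a_i')$, where $F=\udf\ge G$. It can decrease only on the pieces $[a_i'',b_i)$, where $F=\ldf\le G$. So Lemma~\ref{lem} applies, and for almost every $\gamma$,
\[
h(Q_F(\gamma))=g(Q_F(\gamma))\le g(Q_G(\gamma))\le h(Q_G(\gamma)).
\]
Integrating over $(0,1)$ gives $\int h\dd F\le\int h\dd G$.
\end{proof}

The roots exist by the intermediate value argument of~\cite{UD}, which supposes the inverses to be continuous. Indeed, if both bounds are continuous and strictly increasing on $S$, then $h(a_i')-h(a_i'')$ is a continuous function of $\alpha_i$. It is non-positive at $\alpha_i=\ldf(a_i)$, where $a_i''=a_i$, and non-negative at $\alpha_i=\udf(a_i)$, where $a_i'=a_i$. For other bounds, Proposition~\ref{prop:main} applies to any ordered roots that exist, and Proposition~\ref{prop:general} below requires no roots at all.

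\begin{example}
Let the bounds be continuous, and let $h$ have a single maximum at $a$. There is one hill and hence no ordering condition, so a root $\alpha$ of~\eqref{eq:root} gives
\[
\lex(h)=\int_{-\infty}^{\udf^{-1}(\alpha)}h\dd\udf+\int_{\ldf^{-1}(\alpha)}^{\infty}h\dd\ldf .
\]
The function $-h$ consists of two tails meeting at $a$. Their levels are $0$ and $1$, so
\[
\uex(h)=\int_{-\infty}^{a}h\dd\ldf+h(a)\bigl(\udf(a)-\ldf(a)\bigr)+\int_a^{\infty}h\dd\udf .
\]
This recovers~\cite[Proposition~3]{UD}. A monotone function is a single tail.
\end{example}

\section{The general case}\label{sec:general}

The ordering condition is absent from~\cite[Proposition~5]{UD}. The following example shows that it can fail, even with smooth data and unique roots.

\begin{example}\label{ex:counter}
Let $N$ be the standard normal cumulative distribution, and take
\[
\udf(x)=N(x+2),\qquad \ldf(x)=N(x-2),\qquad h(x)=\exp(2x^2-x^4).
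\]
There are two hills, with $a_1=-1$, $b_1=0$ and $a_2=1$. Write $\alpha_1=N(z)$, where $-3\le z\le1$. Equation~\eqref{eq:root} reads
\[
h(z-2)=h(\min(z+2,0)).
\]
For $z<-2$, the left side is smaller than $1$ and the right side is larger than $1$. For $z\ge-2$, the equation is $h(z-2)=1$, and its only solution in the range is $z=2-\sqrt2$. Thus $\alpha_1=N(2-\sqrt2)\approx0.72$, and by symmetry $\alpha_2=1-\alpha_1\approx0.28$. The jump~\eqref{eq:jump} at $0$ is $\alpha_2-\alpha_1<0$, so no distribution has the prescribed form. Only the values of $h$ on $[-5,5]$ were used, so the same happens if $h$ is altered further out to have finite outer minima $b_0$ and $b_2$.
\end{example}

The gap in the linear programming proof of~\cite{UD} is in its Step~(2). That step bounds $F$ on the first hill by $\max(\udf(b_0),\ldf(b_1))$, but in Subcase~2.2 the level exceeds this number. The underlying reason is that Equation~\eqref{eq:root} sees only one hill, whereas probability mass may cross a shallow minimum to reach lower values beyond it. It is enough to let the comparison extend past $b_{i-1}$ and $b_i$.

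\begin{proposition}\label{prop:general}
For an arbitrary p-box, let $\alpha_i$ be the supremum of the values $\gamma\in(\ldf(a_i),\udf(a_i))$ such that
\begin{equation}\label{eq:global}
\min_{[\udf^{-1}(\gamma),\,a_i]}h\ \le\ \min_{[a_i,\,\ldf^{-1}(\gamma)]}h ,
\end{equation}
with $\alpha_i=\ldf(a_i)$ if there is no such value. These levels are ordered, and the distribution $F$ given by~\eqref{eq:shape}, with jumps~\eqref{eq:jump}, is extremizing.
\end{proposition}

\begin{proof}[\textbf{Proof using quantiles}]
For $0<\gamma<1$, let $m(\gamma)$ be the leftmost minimizer of $h$ on the compact interval $A_\gamma=[\udf^{-1}(\gamma),\ldf^{-1}(\gamma)]$. The endpoints of $A_\gamma$ are non-decreasing in $\gamma$, and so is $m$. Indeed, if $\gamma<\delta$ and $m(\delta)<m(\gamma)$, then both points lie in $A_\gamma\cap A_\delta$. This gives $h(m(\delta))\le h(m(\gamma))$, contrary to the choice of $m(\gamma)$.

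Let $H$ be the distribution of $m(\gamma)$ for uniform $\gamma$. We have $m(\gamma)\le x$ when $\gamma<\ldf(x)$, and $m(\gamma)>x$ when $\gamma>\udf(x)$, so $H\in\Phi$. Every $G\in\Phi$ satisfies $Q_G(\gamma)\in A_\gamma$, and therefore $h(m(\gamma))\le h(Q_G(\gamma))$. Thus $H$ is extremizing.

For $\ldf(a_i)<\gamma<\udf(a_i)$, inequality~\eqref{eq:global} says exactly that $m(\gamma)\le a_i$. As $m$ is non-decreasing, it follows that $\alpha_i=H(a_i)$. Hence the levels are ordered and $F\in\Phi$. Moreover, \eqref{eq:F} now gives $F\ge H$ on $[b_{i-1},a_i)$, where $h$ is non-decreasing, and $F\le H$ on $[a_i,b_i)$, where $h$ is non-increasing. Lemma~\ref{lem}, with $g=h$ and $G=H$, yields $\int h\dd F\le\int h\dd H=\lex(h)$.
\end{proof}

\begin{example}
Return to Example~\ref{ex:counter}, where $A_\gamma=[z-2,z+2]$ for $\gamma=N(z)$. The leftmost minimizer is $z-2$ if $z\le0$, and $z+2$ if $z>0$. Therefore $\alpha_1=\alpha_2=1/2$. The extremizing distribution follows $\udf$ up to $-2$, stays at $1/2$ up to $2$, and then follows $\ldf$. The local minimum at $0$ receives no mass.
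\end{example}

\section{Conclusions}

Once the peaks of $h$ are cut off, the distribution of Utkin and Destercke is as high as possible wherever the function increases, and as low as possible wherever it decreases. This is all that is needed for its optimality. When their equations produce unordered levels, the shape~\eqref{eq:shape} and the jumps~\eqref{eq:jump} remain correct, provided that the levels are taken from~\eqref{eq:global}. Two remarks complete the picture:
\begin{itemize}
\item Both proofs compare the values of $h$ level by level. The distribution $F$ thus makes $h(X)$ stochastically smallest, and it minimizes every quantile of $h(X)$ as well as its expectation.
\item Equation~\eqref{eq:root} remains useful in computations. One can solve it on each hill separately, and turn to~\eqref{eq:global} only if the roots are missing or unordered.
\end{itemize}

\begin{thebibliography}{9}

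\bibitem{Basu}
S.~Basu and A.~DasGupta.
Robust Bayesian analysis with distribution bands.
\emph{Statistics and Decisions}, 13:333--349, 1995. (Cited after~\cite{UD}.)

\bibitem{Ferson}
S.~Ferson, V.~Kreinovich, L.~Ginzburg, D.~S. Myers, and K.~Sentz.
Constructing probability boxes and Dempster--Shafer structures.
Technical report, Sandia National Laboratories, 2003.

\bibitem{MD}
I.~Montes and S.~Destercke.
On extreme points of p-boxes and belief functions.
\emph{Annals of Mathematics and Artificial Intelligence}, 81, 2017.

\bibitem{Skulj}
D.~\v{S}kulj.
A complete characterization of normal cones and extreme points for $p$-boxes.
arXiv:2203.11634, 2022.

\bibitem{Topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26:305--321, 1978.

\bibitem{TD}
M.~C.~M. Troffaes and S.~Destercke.
Probability boxes on totally preordered spaces for multivariate modelling.
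\emph{International Journal of Approximate Reasoning}, 52, 2011. arXiv:1103.1805.

\bibitem{UD}
L.~Utkin and S.~Destercke.
Computing expectations with continuous p-boxes: univariate case.
arXiv:0906.1260, 2009. (Statements and numbering refer to this version.)

\bibitem{YZ}
K.~H. Yang and A.~K. Zentefis.
Monotone function intervals: theory and applications.
\emph{American Economic Review}, 114, 2024.

\bibitem{VOI}
\emph{The value of information and the distributionally robust solution}.
Preprint, arXiv:2612.39687, 2026.

\end{thebibliography}
\end{document}
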